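# Near-optimal E-Truck carbon footprint under exact deadline and battery constraints: pseudo-polynomial and smoothed guarantees for piecewise-linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-carbon plan for an electric truck is useful only if the truck can execute it. For the joint path, speed and charging problem, the known polynomial guarantees either certify a plan after the fact or enlarge the battery. We give a deterministic scheme that decides feasibility exactly and returns a plan within a factor $1+\varepsilon$ of the minimum footprint. The plan meets the deadline and the stage-wise battery constraints with no margin. We assume piecewise-linear data, non-negative carbon intensities, no energy-gaining road cycles, and that a single stop may fill the battery. On every network, the running time is polynomial in the input size, the number of stops, $1/\varepsilon$, and the deadline measured at the time resolution of the road data. The last dependence disappears if few paths cover the time–energy trade-offs between stations. It also disappears, in expectation, if segment energies are slightly perturbed at random. Unless P = NP, the dependence on $1/\varepsilon$ cannot be made polylogarithmic.

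---

The climate benefit of a heavy-duty electric truck (E-Truck) depends on where and when it charges. Su, Lin and Chen [1, 2] formalized this as carbon footprint optimization (CFO). An operator chooses a path, speeds and at most $N$ charging stops so as to minimize the emissions of the electricity used, subject to a deadline and a finite battery. Their simulations on the U.S. highway system show large savings.

The guarantees are weaker than these savings suggest. The algorithm of ref. [1] starts from a given feasible plan and approaches the optimal *dual* value at rate $O(1/\sqrt K)$ in $K$ iterations. If an iterate happens to be feasible, its suboptimality can be bounded afterwards (Theorems 2 and 3 there). The strongest published a priori result that we know is due to Su, Lin, Chen and Zeng [3]. For a closely related model, they obtain $1+\varepsilon$ times the optimal footprint using a battery $1+\varepsilon$ times larger, and they remark that the deadline could be relaxed instead. Shrinking the battery beforehand restores feasibility of the output. However, it loses the comparison with the true optimum and can make the instance infeasible.

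Exact algorithms exist for simpler problems. Khuller, Malekian and Mestre [4] and Dorfman et al. [5] minimize fuel or charging cost without a time limit, and the latter leave approximation under a time limit open. Pulyassary et al. [6] minimize time plus time-invariant charging cost when the fastest paths are also the most economical. Strehler, Merting and Schwan [7] give approximation schemes for routing with battery constraints. None of these combines a hard deadline with time-varying prices.

In this paper, we show that for piecewise-linear CFO under the assumptions above, neither hard constraint has to be relaxed. We round only carbon. Time and state of charge (SoC) remain exact.

**Paper Outline.** Results summarizes the guarantee and the idea behind it, and Discussion interprets it. Methods gives the model, the algorithm and the formal statements. All proofs are in the Supplementary Information.

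## Results

### An a priori guarantee without constraint violation

Under assumptions (A1)–(A3) of Methods, our scheme either correctly reports infeasibility or returns a feasible plan of footprint at most $(1+\varepsilon)\mathrm{OPT}$ (Theorem 2). It needs no initial plan, no slack in the deadline and no positive lower bound on the carbon intensity. If a zero-carbon plan exists, it finds one.

**Table 1 | Guarantees for CFO.**

| Method | Hard constraints | Footprint | Running time |
|---|---|---|---|
| Dual subgradient [1] | Met, given a feasible start | Posterior bound, if an iterate is feasible | Polynomial in the numerical deadline and capacity |
| Bi-criteria scheme [3] | Battery enlarged by $1+\varepsilon$ | $(1+\varepsilon)\mathrm{OPT}$ | Polynomial |
| This work, under (A1)–(A3) | Met exactly | $(1+\varepsilon)\mathrm{OPT}$ | Pseudo-polynomial in the deadline; polynomial for small path families; smoothed polynomial |

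### Optimal charging sessions cross a fixed grid

A charging session traces an increasing curve in the time–SoC plane. Its endpoints depend on the whole trip, and rounding them can destroy feasibility. We show that, once intensities are rounded to step functions, some optimal plan has every session *meeting* one of a set of horizontal and vertical lines computable in advance (Lemma 2).

We therefore record the state of the truck during charging, at the moment it is on such a line. One coordinate is then known exactly. The other is optimized exactly for each rounded carbon budget.

The exchange argument behind this extends the "fill up or arrive empty" lemmas of refs. [4–6] to two dimensions. The rounding of the objective follows Hassin [8].

## Discussion

Deciding feasibility of CFO is NP-hard [1, 3], so polynomial time on all inputs is out of reach unless P = NP. Theorem 2 shows that, under (A1)–(A3), the obstacle is confined to the time–energy trade-off of driving between stations. Continuous speeds, nonlinear charging curves and time-varying intensities add only polynomial overhead to a $(1+\varepsilon)$-approximation.

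That trade-off is tractable when the road data are given in coarse time units, and also when they contain a little noise. The result is theoretical: the polynomials have high degree, and we make no claim of practical speed relative to ref. [1].

## Methods

### System model

We use the model of ref. [1]. The directed graph $\mathcal G=(\mathcal V,\mathcal E)$ has $n$ nodes, $m$ edges and charging stations $\mathcal V_c\subseteq\mathcal V$. The truck leaves $o$ at time $0$ with SoC $\beta_0\in[\alpha B,B]$ and must reach $d$ by time $T>0$. Here $B$ is the capacity and $\alpha\in[0,1)$ is the reserve ratio.

Traversing edge $e$ in time $t\in[t_e^{lb},t_e^{ub}]$, where $t_e^{lb}>0$, consumes energy $c_e(t)$, which may be negative. Each stop has an overhead $w=t_w^{lb}\ge0$. Station $v$ has a charging curve $\Phi_v$ with inverse $\Psi_v$, and a carbon intensity $\pi_v(\tau)$ into which we absorb the charging efficiency. The initial charge has intensity $\pi_0$. We assume the following.

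- **(A1)** All data are rational, and all functions are piecewise linear and listed by their pieces. Each $c_e$ is convex and non-increasing. Each $\Phi_v$ increases continuously and strictly from $0$ to $B$. Intensities are non-negative and may jump.
- **(A2)** No cycle gains energy: $\sum_e c_e(t_e^{ub})\ge0$ on every directed cycle.
- **(A3)** The limit $t_c^{ub}$ on charging time allows a charge from $\alpha B$ to $B$ at every station.

Let $L$ denote the encoding length of the instance.

### A formulation in the time–SoC plane

For a path $P$, let $U_P$ be the set of pairs $(t,c)$ such that $P$ can be driven in time at most $t$ with energy at most $c$. For the empty path, $U_P=\mathbb R_{\ge0}^2$. The set $U_P$ is a closed, upward-closed convex polygon. Its boundary is obtained by starting from the minimum travel times and merging the pieces of the functions $c_e$ in order of slope.

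Let $U_{uv}$ be the union of $U_P$ over all simple $u$–$v$ paths. By (A2), deleting a cycle from a walk increases neither time nor energy. Hence

$$U_{uv}+U_{vx}\subseteq U_{ux}.\tag{1}$$

A *state* is a point of the box $R=[0,T]\times[\alpha B,B]$. A *session* at $v$ runs from a state $Y=(s,a)$ to a state $X=(f,b)$, where

$$a\le b,\qquad f-s=\Psi_v(b)-\Psi_v(a).\tag{2}$$

It follows the curve $\beta(\tau)=\Phi_v(\Psi_v(a)+\tau-s)$ and has footprint $\int_s^f\pi_v(\tau)\,d\beta(\tau)$.

A *feasible plan* consists of $k\le N$ stations $v_1,\dots,v_k$ with sessions from $Y_i=(s_i,a_i)$ to $X_i=(f_i,b_i)$, and a final state $Y_{k+1}=(T,a_{k+1})\in R$. Put $v_0=o$, $v_{k+1}=d$ and $X_0=(f_0,b_0)=(0,\beta_0)$. Each *leg vector* must satisfy

$$(s_{i+1}-f_i-w,\ b_i-a_{i+1})\in U_{v_iv_{i+1}},\qquad 0\le i\le k,\tag{3}$$

where $s_{k+1}=T$ and $w$ is replaced by $0$ for $i=k$. The footprint of the plan is the sum of its session footprints plus $\pi_0(\beta_0-a_{k+1})_+$. Its minimum is OPT.

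Under (A2) and (A3), this is problem (12) of ref. [1], with $s_i$ equal to the scheduled arrival plus the waiting time. The time and SoC constraints there are inequalities, so they too allow early arrival and surplus energy. In particular, their upper bound on waiting never binds.

The dual method cannot supply the guarantee we seek, even on a single road.

**Example 1.** Take the path $o\to v\to d$, where each edge takes time 1 and energy 1. Let $N=B=\beta_0=1$, $\alpha=w=\pi_0=0$, $T=3$, $\Phi_v(t)=t$ and $\pi_v(\tau)=(1-2|\tau-\tfrac32|)_+$.

The only feasible plan charges during $[1,2]$. It has footprint $1/2$ and makes all dualized constraints tight, so its Lagrangian value is always $1/2$. Scheduling the charge during $[0,1]$ or $[2,3]$ costs nothing, and these two schedules have opposite constraint residuals. The dual function is therefore at most $0$ everywhere. No Lagrangian minimizer is feasible, and the posterior bound of ref. [1] never applies.

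A *covering family of size* $\Gamma$ lists, for each $u\in\mathcal V_c\cup\{o\}$ and $v\in\mathcal V_c\cup\{d\}$, at most $\Gamma$ simple paths whose polygons have union $U_{uv}$. For example, $\Gamma=1$ on a fixed route. The next theorem delimits what can be achieved.

**Theorem 1.**

(i) Under (A1)–(A3), computing OPT is NP-hard even if $\Gamma=1$, every edge takes unit time and $T=n$. Unless P = NP, no $(1+\varepsilon)$-approximation for these instances runs in time $\mathrm{poly}(L,N,\log(1/\varepsilon))$.

(ii) If (A3) is dropped, deciding feasibility is NP-hard even if $\Gamma=1$.

### An approximation scheme with exact feasibility

The *primary times* are $0$, $T$ and the breakpoints of the intensities. The *primary levels* are $\alpha B$, $\beta_0$, $B$ and the breakpoints of the $\Psi_v$ in $[\alpha B,B]$. The corresponding *primary lines* divide $R$ into *cells*.

**Lemma 1.**

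(i) The sessions $(s,a,f,b)$ at a station form a union of polynomially many rational polytopes, computable in polynomial time. On each polytope the footprint is a polynomial of degree at most two. It is affine if the intensities are step functions.

(ii) In a feasible instance, OPT is attained. Either $\mathrm{OPT}=0$ or $\mathrm{OPT}\ge\omega$, for a computable $\omega=2^{-\mathrm{poly}(L,N)}$.

**Rounding the intensities.** Let $\gamma=\varepsilon/5$ and $\theta=\gamma\omega/((N+1)B)$. Set $\hat\pi_v(\tau)=0$ where $\pi_v(\tau)=0$. Elsewhere, let $\hat\pi_v(\tau)$ be the least number $\theta(1+\gamma)^j\ge\pi_v(\tau)$ with $j\in\mathbb Z_{\ge0}$. This is a step function of size $\mathrm{poly}(L,N,1/\varepsilon)$.

A plan of footprint $F$ has rounded footprint between $F$ and $(1+\gamma)F+\gamma\omega$. If $F=0$, its rounded footprint is also $0$. By Lemma 1(ii), the rounded optimum satisfies

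$$\mathrm{OPT}\le\widehat{\mathrm{OPT}}\le(1+2\gamma)\mathrm{OPT}.\tag{4}$$

From now on, *cost* and primary lines refer to the rounded intensities.

**The grid.** A *corner set* is a finite set $\mathcal C\subset\mathbb Q^2$ with the following property. For all pairs $u,v$ as above, every $(t,c)\in U_{uv}\setminus\mathcal C$ with $t\le T$ is the midpoint of a nondegenerate segment contained in $U_{uv}$.

The *grid lines* are the primary lines together with the lines at

$$\text{times }\ \tau\pm t,\ \ \tau\pm(t+w),\qquad\text{and levels }\ \beta\pm c,\tag{5}$$

where $\tau$ and $\beta$ are primary and $(t,c)\in\mathcal C$.

**Lemma 2 (grid crossing).** If the instance is feasible, some minimum-cost plan has every session meeting a grid line.

**Gates and moves.** A *gate* is a triple $(v,J,\ell)$. Here $v$ is a station, $J$ is a closed interval between consecutive primary times, and $\ell$ is a grid line. Its states are the points of $\ell\cap R$ with time in $J$. One state *dominates* another if it is no later and has no less charge. This totally orders the states of a gate.

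A *move* from a state $Z$ of gate $(u,J,\ell)$ has three parts:

1. a session at $u$ from $Z$ to a state $X$ whose time is still in $J$;
2. a leg satisfying (3) from $X$ to a state $Y$ at a station $v$;
3. a session at $v$ from $Y$ to a state $Z'$ of a gate at $v$.

Either session may have length zero, and the cost of the move is the sum of their costs. An *initial* move omits part 1 and starts from $X_0$ at $o$. A *final* move omits part 3, ends at a state $(T,a)$ at $d$, and also pays $\pi_0(\beta_0-a)_+$. A move may be both initial and final.

In a chain of moves, part 3 of one move and part 1 of the next join into one uninterrupted session. So a chain from the start to the destination through at most $N$ gates is a feasible plan of the same total cost.

**Lemma 3 (dominance).** Let $\tilde Z$ dominate $Z$ on the same gate. For every move from $Z$, there is a move from $\tilde Z$ with the same endpoint and no greater cost.

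> **Box 1 | A grid-crossing algorithm for CFO**
>
> Round the intensities, obtain a corner set and build the gates. Put $K=\lceil(N+1)/\gamma\rceil+N$.
>
> For $\Omega=\omega,2\omega,4\omega,\dots$, until a value at least $(N+1)B\max\{\pi_0,\max_{v,\tau}\hat\pi_v(\tau)\}$ has been processed:
>
> 1. Set $\Delta=\gamma\Omega/(N+1)$. Layer $0$ has one entry, the start, with budget index $0$.
> 2. For $i=1,\dots,N$, each gate $g$ and each $j\in\{0,\dots,K\}$, let $A(i,g,j)$ be the best state of $g$ that can be reached from an entry of layer $i-1$ with index $j'\le j$ by a move of cost at most $(j-j')\Delta$. Store that move. Leave the entry empty if there is no such state.
> 3. Complete every nonempty entry, including the start, by its cheapest final move, if one exists.
>
> Return the cheapest completed plan. If there is none, report infeasibility.

The algorithm accesses the road network only through the corner set and through *leg programs*. A leg program minimizes a linear function over a rational polytope in at most six variables, among them two states $X,Y\in R$. Its one further constraint is that their leg vector lies in $U_{uv}$. A solution includes a path and its travel times.

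**Proposition 1.** Box 1 reports infeasibility exactly when the instance is infeasible. Otherwise it returns a feasible plan of footprint at most $(1+\varepsilon)\mathrm{OPT}$. Its work, and the number and size of the leg programs it solves, are polynomial in $L$, $N$, $1/\varepsilon$ and the encoding length of $\mathcal C$.

To describe noise, fix $C>0$ with $|c_e(t)|\le C$ for all $e$ and $t$, an integer $M\ge2^m$, and $\varphi\ge1$. A *$\varphi$-perturbation* replaces each $c_e$ by $c_e+\xi_e$. The $\xi_e$ are independent, lie in $\{0,C/M,\dots,(M-1)C/M\}$, and take each value with probability at most $\varphi/M$. This covers uniform noise on an interval of length $C/\varphi$ recorded to $m$ bits, up to a constant factor in $\varphi$. It preserves (A1)–(A3). In this setting, $L$ bounds the length of the perturbed instance.

**Theorem 2 (main result).** Assume (A1)–(A3), and let $0<\varepsilon\le1$ be rational. There is a deterministic algorithm that decides feasibility of CFO and, if the instance is feasible, returns a plan satisfying (2) and (3) exactly, with footprint at most $(1+\varepsilon)\mathrm{OPT}$. It can be implemented within each of the following time bounds.

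**(a)** $\mathrm{poly}(L,N,1/\varepsilon,T/\delta)$ on any network, if the breakpoints of all $c_e$, including $t_e^{lb}$ and $t_e^{ub}$, are multiples of $\delta$. No other data, and no decisions, need be multiples of $\delta$.

**(b)** $\mathrm{poly}(L,N,1/\varepsilon,\Gamma)$, given a covering family of size $\Gamma$.

**(c)** $\mathrm{poly}(L,N,1/\varepsilon,\varphi)$ in expectation, on a $\varphi$-perturbation of any instance. The guarantee holds for every outcome of the noise and refers to the perturbed instance.

### Discussion on model limitation

**Battery constraints.** As in ref. [1], the SoC is constrained at the ends of stages. Lemma 1 of that paper gives conditions under which the reserve $\alpha B$ also prevents depletion within a stage. Ref. [3] instead tracks the SoC on every segment and prices a session at its starting time, so the two models are not identical.

**Data.** Ref. [1] allows general convex $c_e$, whereas we require piecewise-linear ones. Interpolating a convex function from above keeps our plans feasible, but the ratio then refers to the interpolated instance. Negative intensities are not covered.

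**Charging limit.** Assumption (A3) is additional to ref. [1], although it holds in the formulation of ref. [3], which has no limit on charging time. By Theorem 1(ii), it cannot be removed from Theorem 2(b) unless P = NP.

## Supplementary Information

We use standard facts about rational linear programs [9]. They are solvable in polynomial time, and their vertices have polynomial encoding length. A rational number with bounded denominator can be recovered from a close enough approximation by continued fractions.

### 1. Proof of Theorem 1

We reduce from Partition with $q$ positive numbers $x_1,\dots,x_q$. Use $q$ layers, where layer $j$ has two stations $u_j$ and $u_j'$. Join $o$ to layer 1, each layer completely to the next, and layer $q$ to $d$. Speeds are fixed, charging curves are linear, $N=q$ and $\alpha=w=\pi_0=0$.

In both constructions below, any two edges together consume more than $B$. A feasible plan therefore stops exactly once in each layer. Let $S$ be the set of layers in which it uses $u_j$, and write $x(S)=\sum_{j\in S}x_j$. All paths with the same endpoints consume the same energy, so a fastest one covers the others and $\Gamma=1$.

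(i) Normalize $\sum_jx_j=2$. Every edge takes time 1 and energy 1, and $B=\beta_0=1$. Every stop must then be a full charge. At $u_j$ it takes time $1+x_j$ at intensity 1. At $u_j'$ it takes time 1 at intensity $1+x_j$.

With $T=2q+2$, the deadline means $x(S)\le1$, and the footprint is $q+2-x(S)$. Thus $\mathrm{OPT}=q+1$ if a partition exists. Otherwise $\mathrm{OPT}\ge q+1+2^{-\mathrm{poly}(L)}$. Both claims follow.

(ii) Let the $x_j$ be integers with sum $2Q$. Put $E=2Q+1$, $B=4Q+1$ and $\beta_0=E$. Edges into $d$ consume $E+Q$, and all other edges consume $E$. Edges into $u_j$ take time $1+x_j$, and all others take time 1. Let $t_c^{ub}=1/(2q)$ and $T=q+Q+3/2$. In time $t_c^{ub}$, station $u_j$ supplies $E+x_j$ and station $u_j'$ supplies $E$.

The energy balance forces $x(S)\ge Q$, and the deadline forces $x(S)\le Q$. Conversely, if $x(S)=Q$, charging for time $t_c^{ub}$ at every stop is feasible. ∎

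### 2. Proof of Lemma 1

(i) Put $z=s-\Psi_v(a)$, so that the session lies on the curve $\tau=z+\Psi_v(\beta)$. Choose a closed cell for each endpoint. Also choose a closed interval for $z$ between consecutive numbers of the form $\tau-\Psi_v(\beta)$, with $\tau$ and $\beta$ primary. There are polynomially many choices. Together with (2), each choice defines a polytope, because $\Psi_v$ is affine on a cell.

On this polytope, one weak ordering is valid for $s$, $f$, the primary times, and the numbers $z+\Psi_v(\beta)$ with $\beta$ primary. The footprint is therefore a fixed sum of integrals. Each has limits affine in $(s,a,f,b)$ and an integrand equal to a constant charging rate times a linear piece of $\pi_v$. This gives the stated degrees.

(ii) Fix the stations, the simple paths, one polytope from (i) for each session, and the sign of $\beta_0-a_{k+1}$. There are finitely many choices. Each leaves a quadratic function to be minimized over a polytope, with description length $\mathrm{poly}(L,N)$.

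Such a minimum is a rational of polynomial length [10]. To see this, take the face that contains a minimizer in its relative interior. The points of this face at which the gradient is orthogonal to the face form a nonempty rational polytope. The quadratic is constant on that polytope, so we may evaluate it at a vertex. A positive minimum is thus at least $2^{-\mathrm{poly}(L,N)}$. ∎

### 3. Proof of Lemma 2

Take a minimum-cost plan with the fewest stops, and fix its station sequence. Every minimum-cost plan with this sequence has $a_i<b_i$ for $1\le i\le k$. Otherwise, (1) and $w\ge0$ would let us delete a stop.

The coordinate vectors $(Y_1,X_1,\dots,Y_k,X_k,Y_{k+1})$ of these plans form a compact set. Choose one of maximum Euclidean norm.

Suppose that session $i$ meets no grid line. It then lies in one open cell, where the charging rate $r$ and the intensity are constant.

*The incoming leg.* We claim there is a vector $p\ne0$ with the following property. For all small $\lambda$ of either sign, $Y_i$ can be moved by $\lambda p$ while keeping the incoming leg and all earlier parts of the plan feasible. The cost of those earlier parts changes linearly in $\lambda$. Let $(t,c)$ be the incoming leg vector, so $t\le T$.

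- If $(t,c)\notin\mathcal C$, it is the midpoint of a segment in $U_{v_{i-1}v_i}$. Keep $X_{i-1}$ fixed, and move $Y_i$ so that the leg vector slides along this segment.
- If $(t,c)\in\mathcal C$, then $X_{i-1}$ lies on no primary line. Otherwise, $s_i=f_{i-1}+t+w$ or $a_i=b_{i-1}-c$ would place $Y_i$ on a line from (5). In particular $i>1$, since $X_0$ lies on a primary line. So $X_{i-1}$ is in an open cell, and it ends a session of positive length. Lengthening or shortening that session slightly moves $X_{i-1}$ along a straight line, with a linear change in cost. Move $Y_i$ by the same vector, which leaves the leg vector unchanged.

*The outgoing leg.* The same argument gives a vector $p'\ne0$ such that $X_i$ can be moved by $\mu p'$ for all small $\mu$. If the outgoing leg vector is not in $\mathcal C$, only $X_i$ moves. If it is in $\mathcal C$, then (5) shows that $Y_{i+1}$ lies on no primary line. It is therefore not the final state, whose time is $T$. We slide $Y_{i+1}$ along the curve of session $i+1$ and translate $X_i$ with it.

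*Combining the two.* These motions affect disjoint sets of states. The only remaining constraint is (2) for session $i$, which locally reads $b_i-a_i=r(f_i-s_i)$. This imposes one homogeneous linear equation on $(\lambda,\mu)$, so it has a nonzero solution. The cost of session $i$ is a constant times $b_i-a_i$, so it also changes linearly.

Our plan is thus the midpoint of a nondegenerate segment of feasible plans on which the cost is affine. Both ends of the segment have minimum cost, and one of them has larger norm. This is a contradiction. ∎

### 4. Proof of Lemma 3

Let the gate be $(u,J,\ell)$, and write $Z=(\tau,\beta)$ and $\tilde Z=(\tilde\tau,\tilde\beta)$. Suppose that part 1 of the given move ends at $X=(f,b)$.

If $\tilde\beta\ge b$, leave $\tilde Z$ without charging. Otherwise charge to $b$, finishing at time

$$\tilde\tau+\Psi_u(b)-\Psi_u(\tilde\beta)\le\tau+\Psi_u(b)-\Psi_u(\beta)=f.$$

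This session stays in $J$, where the intensity is constant and non-negative, and it buys no more energy than the original one.

In both cases, the departure state dominates $X$ and costs no more. Since $U_{uv}$ is upward closed, the rest of the move remains valid. ∎

### 5. Proof of Proposition 1

*Correctness.* Every completed chain is a feasible plan. By induction on $i$, the chain stored at $A(i,g,j)$ costs at most $j\Delta$.

Suppose the instance is feasible, and take the plan from Lemma 2. Let $Z_i$ be the last point of session $i$ that lies on a grid line. After $Z_i$ the session meets no primary time, so $Z_i$ and $X_i$ have times in a common interval $J$. Hence $Z_i$ belongs to a gate $g_i$ from which the rest of the session is a valid part 1. The points $Z_i$ cut the plan into moves of costs $\kappa_1,\dots,\kappa_{k+1}$, which sum to $\widehat{\mathrm{OPT}}$.

If $\widehat{\mathrm{OPT}}>0$, then $\widehat{\mathrm{OPT}}\ge\omega$, so some iteration has $\widehat{\mathrm{OPT}}\le\Omega\le2\widehat{\mathrm{OPT}}$. Fix that iteration. If $\widehat{\mathrm{OPT}}=0$, fix any iteration. Put

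$$j_i=\sum_{h\le i}\lceil\kappa_h/\Delta\rceil\le\widehat{\mathrm{OPT}}/\Delta+N\le K\qquad(0\le i\le k).$$

By Lemma 3 and induction on $i$, the entry $A(i,g_i,j_i)$ exists and dominates $Z_i$. One more application of Lemma 3 gives a completed plan of cost at most $j_k\Delta+\kappa_{k+1}$.

If $\widehat{\mathrm{OPT}}=0$, this cost is zero. Otherwise it is at most

$$\widehat{\mathrm{OPT}}+N\Delta\le(1+2\gamma)\widehat{\mathrm{OPT}}.$$

By (4), the true footprint of the output is at most $(1+2\gamma)^2\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$.

*Complexity.* The numbers of values of $\Omega$, gates and table entries are polynomial in the stated parameters. Fix a predecessor entry $Z$, a target gate and a budget. Also fix a polytope from Lemma 1(i) for each of the two sessions. The cost is then affine, so finding the best move is a leg program in the six coordinates of $X$, $Y$ and $Z'$. Initial and final moves are handled in the same way, splitting final moves at $a=\beta_0$.

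It remains to bound the encoding lengths of the stored states. One coordinate of $Z'$ is fixed by its gate. The other is the optimal value of a linear program for some simple path, and $Z$ enters that program only through its right-hand side, affinely. By Cramer's rule, $Z'$ is an affine function of $Z$ whose coefficients have polynomial length, independently of the layer.

The length of a common denominator therefore grows only by an additive polynomial per layer. Since all states lie in $R$, they have polynomial length throughout. ∎

### 6. Proof of Theorem 2(a) and (b)

By Proposition 1, it suffices to construct a corner set and solve leg programs within the stated time.

**Part (b).** Let $\mathcal C$ consist of all vertices of the polygons in the covering family. Any other point of $U_{uv}$ is a non-vertex point of one of these polygons, so it is the midpoint of a segment in that polygon. A leg program is solved by one linear program for each listed path.

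**Part (a).** Rescale time so that $\delta=1$. All vertices of all polygons $U_P$ then have integer time coordinates. Define $H_{uv}(t)=\min\{c:(t,c)\in U_{uv}\}$, with value $+\infty$ if there is no such $c$.

*Evaluating $H_{uv}$.* Let $t\in[0,T]$ be rational. On a fixed path, an optimal allocation starts from the minimum travel times and spends the remaining time on linear pieces, steepest first. At most one piece is used partially, and in that case the total time is exactly $t$. Hence every partial sum of travel times lies in

$$\Theta=\big(\mathbb Z\cup(t+\mathbb Z)\big)\cap[0,t].$$

Build a graph on $\mathcal V\times\Theta$. For each edge $e=(x,y)$ and each pair with $\tau'-\tau\in[t_e^{lb},t_e^{ub}]$, add an arc $(x,\tau)\to(y,\tau')$ of weight $c_e(\tau'-\tau)$. This graph is acyclic and has $O(n(T+1))$ nodes. Its shortest path from $(u,0)$ to $\{v\}\times\Theta$ has weight $H_{uv}(t)$, because cycles in the corresponding road walk can be deleted by (A2). We can thus test membership in $U_{uv}$ exactly and recover a path with its travel times.

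*Corner set.* Let $\mathcal C$ consist of the finite points $(j,H_{uv}(j))$ for $j=0,\dots,\lfloor T\rfloor$ and all pairs $u,v$. Consider any other $(t,c)\in U_{uv}$ with $t\le T$. If $c>H_{uv}(t)$, it is the midpoint of a vertical segment in $U_{uv}$. Otherwise $t$ is not an integer, so the point is a non-vertex point of some $U_P$.

*Leg programs.* Let $Q$ be the polytope of the program. For $j=0,\dots,\lfloor T\rfloor$, let $Q_j$ be the part of $Q$ on which the leg time lies in $[j,j+1]$.

Suppose a point of $Q$ has leg vector $(t,c)\in U_P$, and put $j=\lfloor t\rfloor$. The minimum travel time of $P$ is an integer, so it is at most $j$. Within the strip $[j,j+1]\times\mathbb R$, the set $U_P$ is therefore described by a single linear inequality. Some vertex of $Q_j$ also satisfies this inequality.

Feasibility of the program can thus be decided by testing the vertices of all the $Q_j$ for membership. There are polynomially many vertices because the dimension is at most six.

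The optimal value is that of a linear program for one simple path, so it has polynomial length. Bisection on the objective, followed by continued fractions, finds it exactly. A final feasibility test at that value returns an optimizer. ∎

### 7. Proof of Theorem 2(c)

We construct a covering family and apply part (b). The construction is a Bellman–Ford version of trade-off propagation (compare ref. [11]). Its analysis adapts the gap arguments of Beier and Vöcking [12] and Röglin and Teng [13]; see also Brunsch and Röglin [14]. Those works attach a single point to each solution, whereas here each path carries a curve. We therefore prove the bound that we need.

For a path $P$ and $t\in\mathbb R$, put $h_P(t)=\min\{c:(t,c)\in U_P\}$, with value $+\infty$ if there is no such $c$. This function is non-increasing. The perturbation shifts it by $\sum_{e\in P}\xi_e$.

Fix a nonempty set $\mathcal S$ of simple paths between two given distinct nodes, and let $H=\min_{P\in\mathcal S}h_P$. Call $P\in\mathcal S$ *active* if $h_P(t)=H(t)<\infty$ for some $t$. Let $W$ be the number of active paths.

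**Lemma 4.** For each fixed integer $r\ge1$, we have $\mathbb E[W^r]=O\big((mn\varphi)^{r+4}\big)$.

*Proof.* Fix integers $p\ge1$ and $1\le x\le M$. All finite values of $H$ lie in $(-nC,2nC]$. Divide this range into $x$ half-open intervals of length $\eta=3nC/x$.

Suppose $W>2^px$. Then, for one such interval $(y,y+\eta]$, more than $2^p$ paths attain $H$ at a value in the interval.

Let $I=\{t:H(t)>y\}$. This set is the intersection of the sets $\{t:h_P(t)>y\}$, which are finitely many and nested. Hence it equals one of them, say that of $P_0$.

A $p$-dimensional subspace contains at most $2^p$ vectors with entries in $\{0,1\}$. We can therefore choose $P_1,\dots,P_p$ among the paths found above so that the incidence vectors of $P_0,\dots,P_p$ are linearly independent. Choose a set $D$ of $p+1$ edges on which their restrictions $\sigma_0,\dots,\sigma_p$ remain independent.

For a pattern $\sigma\in\{0,1\}^D$, define

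$$G_\sigma(t)=\min\{h_P(t)-\sigma\cdot\xi_D:\ P\in\mathcal S\text{ has pattern }\sigma\text{ on }D\}.$$

This function depends only on the noise outside $D$. Moreover,

$$H\le G_{\sigma_j}+\sigma_j\cdot\xi_D\le h_{P_j}\qquad(0\le j\le p).$$

Taking $j=0$, and then $j\ge1$, gives

$$I=\{t:G_{\sigma_0}(t)+\sigma_0\cdot\xi_D>y\},\qquad \inf_{t\in I}G_{\sigma_j}(t)+\sigma_j\cdot\xi_D\in[y,y+\eta]\quad(1\le j\le p).\tag{6}$$

Now fix the interval, the set $D$, independent patterns $\sigma_0,\dots,\sigma_p$, and the noise outside $D$. We bound the probability of (6), reading its first equation as the definition of $I$.

The number $\sigma_0\cdot\xi_D$ has at most $(p+1)M$ possible values, and it determines $I$. Given this number, (6) leaves at most $3nM/x+1\le4nM/x$ values for each other $\sigma_j\cdot\xi_D$. By linear independence, these $p+1$ numbers determine $\xi_D$. Each value of $\xi_D$ has probability at most $(\varphi/M)^{p+1}$. So (6) has probability at most

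$$(p+1)\,\varphi^{p+1}(4n/x)^p.$$

There are at most $x\,m^{p+1}2^{(p+1)^2}$ choices of the interval, $D$ and the patterns. A union bound yields

$$\Pr[W>2^px]\le C_p\,(mn\varphi)^{p+1}x^{1-p},$$

where $C_p$ depends only on $p$. For $x>M$ the probability is zero, because $W\le2^m\le M$. Taking $p=r+3$, we obtain

$$\mathbb E[W^r]\le2^{pr}\Big(1+\sum_{x\ge1}(x+1)^r\Pr[W>2^px]\Big)=O\big((mn\varphi)^{r+4}\big).\qquad∎$$

*Constructing the family.* Fix a source $u$. Let $\mathcal S_v^i$ be the set of simple $u$–$v$ paths with at most $i$ edges. For $i=0,\dots,n-1$, we compute a subset $\mathcal F_v^i\subseteq\mathcal S_v^i$ whose polygons have the same union as those of $\mathcal S_v^i$. For $v=u$ this is the empty path alone. For $v\ne u$ we start with $\mathcal F_v^0=\emptyset$.

As candidates for $\mathcal F_v^i$, take the paths of $\mathcal F_v^{i-1}$ and all extensions of paths in $\mathcal F_y^{i-1}$ by an edge $(y,v)$. Delete any cycle that an extension creates. By induction and (A2), the candidates have the required union.

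Next, delete candidates one at a time while some candidate's polygon is covered by the others. Each test compares explicit piecewise-linear functions and takes polynomial time.

Every surviving path has a point of its polygon outside all the other surviving polygons. It is therefore active in $\mathcal S_v^i$. Let $W_*$ be the largest number of active paths over the at most $n^3$ sets $\mathcal S_v^i$, taken over all sources. Then the construction takes time $\mathrm{poly}(L,W_*)$ and yields a covering family of size at most $1+W_*$.

By part (b), the total running time is at most $\mathrm{poly}(L,N,1/\varepsilon)(1+W_*)^r$ for an absolute constant $r$. The sets $\mathcal S_v^i$ do not depend on the noise, so Lemma 4 gives

$$\mathbb E[W_*^r]=O\big(n^3(mn\varphi)^{r+4}\big).$$

This proves part (c). ∎
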